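# Norm Convergence and Nearest Points for Stationary Linear Projection Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study iterations that store finitely many vectors, project once per step onto each of two or more closed convex sets, and otherwise form only linear combinations with fixed coefficients. Suppose the projected points converge in norm to a common limit for all intersecting sets in $\ell_2$ and all initial states. We prove that the method then conserves a distinguished linear combination $x$ of its stored vectors, as Dykstra's algorithm does. For two sets, if also the stored vectors converge when both sets are $\{0\}$, the limit must be the point of the intersection nearest to $x$; for disjoint sets, the only possible norm limits are then those of Dykstra's algorithm. Every weakly convergent method that violates the conservation law has a counterexample of Hundal's type. For finitely many sets, we identify the limit under a constraint qualification or a square summability condition.

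## 1. INTRODUCTION

There are two classical ways to reach the intersection of two closed convex sets in a Hilbert space by projecting onto one set at a time. Von Neumann's algorithm converges weakly to some common point, as Bregman [6] showed. Dykstra's algorithm [9, 5] converges in norm, and its limit is the common point nearest to the starting point. Bauschke and Borwein [1] extended both theorems to sets that need not meet. They also compared the algorithms on a line and a disc, where Dykstra's is much the slower, and they recorded the question whether von Neumann's algorithm can fail to converge in norm.

Hundal [11] showed that it can; see [14, 4] for simpler constructions. Further methods have been treated individually. Bauschke, Matoušková, and Reich [3] dealt with averaged projections, and Bùi and Combettes [7] with the Douglas–Rachford algorithm for monotone operators. The Douglas–Rachford algorithm for two sets was settled only recently, by Quan and Patrinos [17] and by Bùi, Luo, and Wang [8]. The usual general devices for obtaining norm convergence use coefficients that vary with time [10] or depend nonlinearly on the iterates [2].

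Dykstra's algorithm has constant coefficients, yet it converges in norm and it finds nearest points. We ask whether the first of these two properties can occur without the second.

We consider all methods that store finitely many vectors, use each projection once per step, and otherwise form fixed linear combinations. These are the frugal splittings with lifting of Ryu [18] (see also [13, 15]), except that we require no fixed point to exist. Nor do we assume nonexpansivity or Fejér monotonicity. Convergence of a method always means convergence of the projected points to a common limit, for all intersecting sets and from every initial state. A weakly convergent method has an *anchor*: the linear combination of its stored vectors to which it would converge if every set were the whole space. Our results are as follows.

- If a weakly convergent method does not conserve its anchor, then it fails to converge in norm for some subspace and some cone (Theorem 3.4).
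- Suppose a method for two sets is norm convergent and its stored vectors converge when both sets are $\{0\}$. Then it finds the common point nearest to its anchor. For two arbitrary sets, its only possible norm limits are those found in [1] for Dykstra's algorithm (Theorem 4.4).
- The drawbacks of Dykstra's algorithm are unavoidable in this class. Every norm convergent method has unbounded states for a disc and a tangent line. Under the hypotheses of Theorem 4.4, the rate $1/n$ for a disc and a disjoint line cannot be improved (Example 5.2).

Section 2 contains the linear algebra. Section 3 constructs the counterexample, and Section 4 proves the main result. Examples follow in Section 5, where we also show that no proximal method of this kind converges in norm for all convex minimization problems. Section 6 treats finitely many sets.

All Hilbert spaces are real and separable, and all sets that we project onto are nonempty, closed, and convex. We use *Kolmogorov's criterion*: $y=P_Cz$ if and only if $y\in C$ and $\langle C-y,z-y\rangle\le0$. For two sets $A,B$, put
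$$v:=P_{\overline{B-A}}(0),\qquad E:=A\cap(B-v),\qquad F:=E+v .$$
By [1, Lemmas 2.1 and 2.2], $E$ is nonempty exactly when the distance $d(A,B)$ is attained. In that case $E$ and $F$ consist of the points of each set nearest to the other, and $P_Fx=P_Ex+v$ for every $x$.

Real matrices act on columns of vectors in the obvious way. The norm of such a column is the largest norm of its entries. We write $\mathbf 1$ for the column of ones and $e_1,e_2,\dots$ for the standard unit vectors.

## 2. ALGEBRAIC PRELIMINARIES

Let $N\ge2$. A *method* for $N$ sets consists of real matrices $S,G,U,L$ of sizes $m\times m$, $m\times N$, $N\times m$, $N\times N$, with $L$ strictly lower triangular. Given sets $C_1,\dots,C_N$ in a Hilbert space $X$ and an initial *state* $s_0\in X^m$, its *run* is defined for $n\ge0$ by
$$z_n=Us_n+Ly_n,\qquad y_n^j=P_{C_j}z_n^j\quad(1\le j\le N),\qquad s_{n+1}=Ss_n+Gy_n. \tag{1}$$
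The shape of $L$ allows $y_n^1,\dots,y_n^N$ to be computed in turn. We call $(y_n^j)_n$ the *main sequences* and $r_n:=z_n-y_n$ the *residuals*.

The method is *convergent* if, whenever the sets have a common point and whatever $X$ and $s_0$ are, the main sequences converge weakly to a common limit. This limit lies in $C:=\bigcap_jC_j$. The method is *norm convergent* if the convergence is always in norm. It suffices to test either property in $X=\ell_2$. Von Neumann's algorithm is convergent and Dykstra's is norm convergent; for arbitrary initial states in the latter, see Pang [16].

As in [12], we separate the linear part of (1) from the projections. A *trajectory* is any sequence $(s_n,y_n,r_n)$ with
$$y_n+r_n=Us_n+Ly_n,\qquad s_{n+1}=Ss_n+Gy_n .$$
Trajectories form a shift-invariant vector space. A trajectory is a run for $C_1,\dots,C_N$ exactly when $y_n^j\in C_j$ and $\langle C_j-y_n^j,r_n^j\rangle\le0$ for all $n$ and $j$.

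Put $K:=(I-L)^{-1}$, $H:=KU$, and $M:=S+GH$. The equations of a trajectory become $y_n=Hs_n-Kr_n$ and $s_{n+1}=Ms_n-GKr_n$. Thus we may prescribe $s_0$ and either one of $(r_n)$, $(y_n)$, and the other is given by
$$y_n=HM^ns_0-\sum_{k=0}^nW_{n-k}r_k,\qquad W_0:=K,\quad W_n:=HM^{n-1}GK, \tag{2}$$
$$r_n=US^ns_0-\sum_{k=0}^nT_{n-k}y_k,\qquad T_0:=I-L,\quad T_n:=-US^{n-1}G. \tag{3}$$

**LEMMA 2.1.** *If a trajectory in $X=\mathbb R$ satisfies $y_n\to y$ and $r_n\to r$, then there is a trajectory with $y_n\equiv y$ and $r_n\equiv r$.*

*Proof.* By (2), a pair of sequences belongs to a trajectory if and only if $(y_n+\sum_{k\le n}W_{n-k}r_k)_n$ lies in the space $\{(HM^ns)_n:s\in\mathbb R^m\}$. This space is finite dimensional, hence closed under termwise convergence. The constant pair is the termwise limit of the shifts of the given pair. ∎

A convergent sequence that satisfies a linear recurrence with constant coefficients converges geometrically. Indeed, subtract the limit. The shifts of the resulting sequence span a finite-dimensional space on which the powers of the shift tend to zero, so the shift has spectral radius less than one there.

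**LEMMA 2.2.** *Suppose the method is convergent.*

(i) *There is a row vector $\alpha$ such that $HM^n\to\mathbf 1\alpha$ and $W_n\to\mathbf 1h$ geometrically, where $h:=\alpha GK$. Every trajectory satisfies*
$$\alpha s_{n+1}=\alpha s_n-\sum_{j=1}^Nh_jr_n^j. \tag{4}$$

(ii) *If a trajectory has bounded $(y_n)$, then $\|r_n\|$ grows at most polynomially.*

(iii) *There is a constant $\Gamma$ such that $\sup_n\|y_n\|\le\Gamma\|s_0\|$ for every run with $0\in C$.*

*Proof.* (i) Take all sets equal to $X=\mathbb R$. Then $y_n=HM^ns_0$ converges to a multiple of $\mathbf 1$ for every $s_0$. This defines $\alpha$ and shows that $\alpha M=\alpha$. The rest follows.

(ii) Let $u$ be the $j$th row of $U$. By (3), it suffices to show that right multiplication by $S$ has no eigenvalue of modulus greater than one on the complex span of the rows $uS^k$. Suppose $fS=\mu f$, where $|\mu|>1$ and $f\neq0$ is in this span.

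Take $X=\mathbb R$, $C_j=[-1,1]$, and all other sets $\{0\}$. Then $y_n\to0$. Hence $z_n^j=y_n^j$ for large $n$, and so $us_n\to0$. The state equation gives $uS^ks_n\to0$ for each $k$, and therefore $fs_n\to0$. On the other hand,
$$|fs_{n+1}|\ge|\mu|\,|fs_n|-|fGe_j| ,$$
so $|fs_n|\to\infty$ if $|fs_0|$ is large. This is a contradiction.

(iii) Otherwise, after scaling, there are runs in spaces $X_k$, for sets containing $0$, with $\|s_0\|\le2^{-k}$ and $\sup_n\|y_n\|\ge k$. In the Hilbert direct sum of the $X_k$, take the products of these sets. The projections act componentwise, so we obtain a run for intersecting sets with an unbounded main sequence. Such a sequence cannot converge weakly. ∎

We call $\alpha s$ the *anchor* of the state $s$. A convergent method is of *Dykstra type* if $h=0$, so that the anchor is conserved. Otherwise it is of *von Neumann type*. For Dykstra's algorithm, the conservation law is the identity $x=b_n+p_n+q_n$ of [1, Lemma 3.1(iii)].

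## 3. METHODS OF VON NEUMANN TYPE

The examples in [11, 14, 4] rest on the fact that many small projections can turn a vector while hardly shortening it. We use the same fact, but we cannot compute the runs of an unspecified method. Instead we add one constraint at a time, each so faint that it has almost no effect until the method has settled. Lemma 2.2(iii) and formula (4) then control the next move.

In this section the method is convergent and $h_j\ne0$. Fix $i\ne j$ and $\sigma\in\mathbb R^m$ with $\alpha\sigma=1$. Let
$$X:=\ell_2\times\ell_2,\qquad Z:=\ell_2\times\{0\},$$
and identify $u\in\ell_2$ with $(u,0)$. We take $C_i=Z$, $C_j=B$, and all other sets equal to $X$. Only $B$ will vary, and here $r_n$ stands for $r_n^j$.

Let $\varphi_s(n)$ denote the value of $y_n$ in the run from $s$ when $B=X$. This run is linear and splits over the two factors of $X$. Writing $s=(s',s'')$ accordingly, we have
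$$\varphi_s(n)=(\Phi'_ns',\Phi''_ns'')$$
with real matrices $\Phi'_n=HM^n\to\mathbf 1\alpha$ and $\Phi''_n\to0$. The last limit holds because the limit of the run lies in $Z$.

For general $B$, the equation $y_n^j=z_n^j-r_n$ feeds the input $r_n$ into this linear system. By superposition,
$$y_n=\varphi_{s_0}(n)-\sum_{l\le n}\Omega_{n-l}r_l,\qquad
\varphi_{s_k}(n)=\varphi_{s_0}(k+n)-\sum_{l<k}\Omega_{k+n-l}r_l. \tag{5}$$
Here $\Omega_n(u,t)=(\omega'_nu,\omega''_nt)$ with $\omega'_n,\omega''_n\in\mathbb R^N$, and the $j$th entry of $\Omega_0$ is the identity. We have $\omega'_n=W_ne_j\to h_j\mathbf 1$. Also $\omega''_n\to0$, since after a single input the system performs a run with $B=X$.

For $c\in Z$, define
$$\rho(s,c):=\sup_n\|\varphi_s(n)-\mathbf 1c\| .$$
This is a continuous function of $s$.

**LEMMA 3.1.** *There is a constant $\Lambda\ge1$, independent of $B$, such that every run satisfies*
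$$\|y_n-\mathbf 1c\|\le\Lambda\,\rho(s_k,c)\qquad(c\in Z\cap B,\ n\ge k).$$

*Proof.* We may take $k=0$. Since $\alpha\ne0$, Lemma 2.1 provides a trajectory with main terms $\mathbf 1c$ and zero residuals. Subtracting it and replacing $B$ by $B-c$, we may also take $c=0$.

By (5), $z_n^j$ is determined by $\varphi_{s_0}$ and the earlier residuals. Hence, for given $B$, the sequence $(y_n)$ depends on $s_0$ only through $\varphi_{s_0}$. Let $\Pi'$ and $\Pi''$ be the orthogonal projectors of $\mathbb R^m$ onto the spans of the rows of all the $\Phi'_n$ and of all the $\Phi''_n$, respectively. The state $(\Pi's_0',\Pi''s_0'')$ has the same $\varphi$ as $s_0$. Each row of $\Pi'$ or $\Pi''$ is a finite combination of the corresponding rows, so this state has norm at most a fixed multiple of $\rho(s_0,0)$. Now apply Lemma 2.2(iii). ∎

We next define the cones. In $\ell_2$, let $d_1:=-e_1$ and $d_{k+1}:=e_k-e_{k+1}$. The inequalities $\langle d_k,u\rangle\le0$, $k\ge1$, say that $0\le u_1\le u_2\le\cdots$, so together they force $u=0$. However, the vector $(1,2,\dots,k+1,0,0,\dots)$ has inner product $-1$ with each of $d_1,\dots,d_{k+1}$.

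Divide each segment $[d_k,d_{k+1}]$ into $m_k$ equal parts. List the division points, including the $d_k$, in order as $g_1=d_1,g_2,g_3,\dots$, and put $g_0:=g_1$. If the step from $g_\nu$ to $g_{\nu+1}$ lies in $[d_k,d_{k+1}]$, let $f_\nu:=(1,2,\dots,k+1,0,\dots)$. Then
$$\langle g_l,f_\nu\rangle=-1\qquad(l\le\nu+1).$$
The $k$th segment contributes a constant depending on $k$, divided by $m_k$, to $\sum_\nu\|g_{\nu+1}-g_\nu\|^2\|f_\nu\|^2$. By taking the $m_k$ large, we can therefore fix numbers $\eta_\nu>0$ with
$$\|g_{\nu+1}-g_\nu\|\,\|f_\nu\|\le\eta_\nu,\qquad 5\Lambda\sum_{\nu\ge0}\eta_\nu^2\le\tfrac12. \tag{6}$$
For a nonnegative sequence $\varepsilon\in\ell_2$, define the closed convex cone
$$B(\varepsilon):=\{(u,t)\in X:\ t_l\ge\varepsilon_l\langle g_l,u\rangle\ \text{ for all } l\ge1\}.$$
If every $\varepsilon_l$ is positive, then $Z\cap B(\varepsilon)=\{0\}$.

**LEMMA 3.2.** *For fixed $s_0$ and $n$, the terms $s_n$ and $y_n$ of the run for $B(\varepsilon)$ depend continuously on $\varepsilon$.*

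*Proof.* The map $(u,t)\mapsto(u,(t_l+(\varepsilon_l'-\varepsilon_l)\langle g_l,u\rangle)_l)$ carries $B(\varepsilon)$ onto $B(\varepsilon')$. It moves a point by at most $\sqrt2\,\|\varepsilon-\varepsilon'\|$ times its norm. If $p,p'$ are the projections of $z$ onto these cones, Kolmogorov's criterion therefore gives
$$\|p-p'\|^2=\langle z-p',p-p'\rangle+\langle z-p,p'-p\rangle\le2\sqrt2\,\|\varepsilon-\varepsilon'\|\,\|z\|^2 .$$
Thus the projection is jointly continuous in $(\varepsilon,z)$, and induction on $n$ completes the proof. ∎

**LEMMA 3.3.** *Suppose $\varepsilon_1,\dots,\varepsilon_\nu>0$ and $\varepsilon_l=0$ for $l>\nu$. For the run for $B(\varepsilon)$ from $s_0=\pm\sigma e_1$, there is a point $c\in Z\cap B(\varepsilon)$ with*
$$y_n\to\mathbf 1c,\qquad\rho(s_n,c)\to0 .$$
*Moreover, for each $k$, if $\xi\in Z$ is defined by $\mathbf 1\xi=\lim_n\varphi_{s_k}(n)$, then*
$$c=\xi-\sum_{l=1}^\nu\mu_lg_l\qquad\text{for some }\mu_l\ge0. \tag{7}$$

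*Proof.* Let $Y$ be the span of $(e_1,0)$ and the vectors $(g_l,0)$, $(0,e_l)$ with $1\le l\le\nu$. The first $\nu$ constraints involve only the component in $Y$, and the others only the component in $Y^\perp$. The subspace $Z$ splits in the same way. Hence the run stays in $Y$, where it is a run for polyhedral cones. In particular,
$$r_n=\sum_{l=1}^\nu\beta_{n,l}\,(\varepsilon_lg_l,-e_l)\qquad\text{with }\beta_{n,l}\ge0 .$$

Put $\gamma_n:=\sum_l\varepsilon_l\beta_{n,l}=-\langle r_n,f_\nu\rangle$. This nonnegative sequence grows at most polynomially, by Lemma 2.2(ii). Let $w_n$ be the $j$th entry of $\omega'_n$. By (5), the sequence $\sum_{k\le n}w_{n-k}\gamma_k$ is bounded. Therefore
$$\Big((1-\zeta)\sum_nw_n\zeta^n\Big)\Big(\sum_n\gamma_n\zeta^n\Big)$$
is bounded for $0<\zeta<1$. The first factor tends to $h_j\ne0$ as $\zeta\uparrow1$. Hence $\sum\gamma_n<\infty$, and so $\sum\|r_n\|<\infty$.

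Dominated convergence in (5) now gives $y_n\to\mathbf 1c$ and $\rho(s_n,c)\to0$, where
$$c=\pm e_1-h_j\sum_{n\ge0}\sum_{l=1}^\nu\varepsilon_l\beta_{n,l}\,g_l .$$
As the common limit of the run, $c$ lies in $Z\cap B(\varepsilon)$. The second formula in (5) yields the equality in (7), with $\mu_l=h_j\varepsilon_l\sum_{n\ge k}\beta_{n,l}$.

It remains to see that $h_j>0$. Take $\nu=1$ and $s_0=-\sigma e_1$. Then $c=(-1+h_j\varepsilon_1\sum_n\beta_{n,1})e_1$, and $\langle g_1,c\rangle\le0$ forces $h_j>0$. ∎

**THEOREM 3.4.** *Suppose a convergent method has $h_j\ne0$. Let $i\ne j$ and $\alpha\sigma=1$. Then there is a closed convex cone $B$ in $\ell_2\times\ell_2$, with $Z\cap B=\{0\}$, that has the following property. For $C_i=Z$, $C_j=B$, all other sets equal to the whole space, and $s_0=\sigma e_1$, every main sequence converges weakly to $0$ and*
$$\liminf_n\|y_n^l\|\ge\tfrac12\qquad(1\le l\le N).$$

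*Proof.* All runs start at $\sigma e_1$. We construct sequences $\varepsilon^\nu=(\varepsilon_1,\dots,\varepsilon_\nu,0,\dots)$, integers $k_0<k_1<\cdots$, and closed balls $V_0\supseteq V_1\supseteq\cdots$ relative to the nonnegative cone of $\ell_2$. The ball $V_\nu$ will have centre $\varepsilon^\nu$ and positive radius at most $2^{-\nu}$. Let $c_\nu$ be the limit of the run for $B(\varepsilon^\nu)$. We begin with $\varepsilon^0=0$, so that $c_0=e_1$.

Suppose $\varepsilon^\nu$ has been chosen and $c_\nu\ne0$. By Lemmas 3.3 and 3.2, we can choose $k_\nu$ and then $V_\nu$ so that, for all $\varepsilon\in V_\nu$,
$$\rho(s_{k_\nu}(\varepsilon),c_\nu)\le\eta_\nu^2\|c_\nu\|,\qquad\|y_n(\varepsilon)-y_n(\varepsilon^\nu)\|\le2^{-\nu}\quad(n\le k_\nu). \tag{8}$$
Let $\varepsilon_{\nu+1}$ be positive and smaller than the radius of $V_\nu$.

*Claim.* We have
$$\|y_n(\varepsilon^{\nu+1})-\mathbf 1c_\nu\|\le3\Lambda\eta_\nu\|c_\nu\|\qquad(n\ge k_\nu), \tag{9}$$
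$$\|c_{\nu+1}\|\ge(1-5\Lambda\eta_\nu^2)\|c_\nu\|. \tag{10}$$

Note that $\langle g_l,c_\nu\rangle\le0$ for $0\le l\le\nu$. Put $\tau:=\max\{0,\langle g_{\nu+1},c_\nu\rangle\}$. Then $\tau\le\|g_{\nu+1}-g_\nu\|\,\|c_\nu\|$, so (6) gives $\tau\|f_\nu\|\le\eta_\nu\|c_\nu\|$. The point $c':=c_\nu+\tau f_\nu$ lies in $Z\cap B(\varepsilon^{\nu+1})$. By (8),
$$\rho(s_{k_\nu}(\varepsilon^{\nu+1}),c')\le2\eta_\nu\|c_\nu\| .$$
Lemma 3.1 now gives (9).

Next, apply (7) at time $k_\nu$. It gives $c_{\nu+1}=\xi-\sum_{l\le\nu+1}\mu_lg_l$, where $\|\xi-c_\nu\|\le\eta_\nu^2\|c_\nu\|$ by (8). Letting $n\to\infty$ in (9), we find
$$\sum_l\mu_l=\langle c_{\nu+1}-\xi,f_\nu\rangle\le4\Lambda\eta_\nu\|c_\nu\|\,\|f_\nu\| .$$
Consequently,
$$\langle c_{\nu+1},c_\nu\rangle\ge\langle\xi,c_\nu\rangle-\tau\sum_l\mu_l\ge(1-\eta_\nu^2-4\Lambda\eta_\nu^2)\|c_\nu\|^2 .$$
This proves (10) and the claim.

By (6) and (10), $\|c_\nu\|\ge\frac12$ at every stage, so the construction continues indefinitely. The sequence $\varepsilon:=\lim_\nu\varepsilon^\nu$ has positive entries and belongs to every $V_\nu$. Let $B:=B(\varepsilon)$. Since $Z\cap B=\{0\}$, the main sequences tend weakly to $0$. But for $k_\nu\le n\le k_{\nu+1}$, (8) and (9) give
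$$\|y_n^l(\varepsilon)\|\ge(1-3\Lambda\eta_\nu)\|c_\nu\|-2^{-\nu-1},$$
and $\eta_\nu\to0$. ∎

## 4. THE MAIN RESULT

We turn to convergent methods of Dykstra type. Write $x:=\alpha s_0$ for the conserved anchor. Now $W_n\to0$ geometrically, and for some $0<\theta<1$ formula (2) reads
$$y_n=\mathbf 1x-\sum_{k=0}^nW_{n-k}r_k+O(\theta^n). \tag{11}$$
Let $W(\zeta):=\sum_nW_n\zeta^n$. For a sequence $(u_n)$ of polynomial growth, let $\bar u(\zeta):=(1-\zeta)\sum_nu_n\zeta^n$, $0<\zeta<1$, be its Abel mean.

**LEMMA 4.1.** *For a method of Dykstra type, all entries of $W(\zeta)$ are positive when $\zeta<1$ is close to $1$. Moreover, $W(1)=\mathbf 1\lambda$ for a row vector $\lambda\ge0$.*

*Proof.* Take $X=\mathbb R$, $C_j=(-\infty,-1]$, all other sets $\mathbb R$, and $s_0=0$. Then $r_n^j\ge0$, the other residuals vanish, and the common limit is some $c\le-1$. By (2) and Lemma 2.2(ii),
$$W_{ij}(\zeta)\,\bar r^j(\zeta)=-\bar y^i(\zeta)\to-c>0\qquad(\zeta\uparrow1). \tag{12}$$
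This proves positivity.

By (11) and Lemma 2.1, for each $r\in\mathbb R^N$ there is a scalar trajectory with $r_n\equiv r$ and $y_n\equiv-W(1)r$. Use those with $r=e_1,\dots,e_N$ as the coordinates of a trajectory in $X=\mathbb R^N$. In it, $r_n^j\equiv e_j$ and $-y_n^j$ is the $j$th row of $W(1)$. This is a run for the intersecting halfspaces $C_j=\{u:u_j\le-W_{jj}(1)\}$. Its main sequences have a common limit, so the rows of $W(1)$ coincide. ∎

Put $\widetilde W_n:=\sum_{k>n}W_k$ and $r_{-1}:=0$. Summation by parts turns (11) into
$$y_n=\mathbf 1(x-\lambda r_n)+\sum_{k=0}^n\widetilde W_{n-k}(r_k-r_{k-1})+O(\theta^n), \tag{13}$$
where $\widetilde W_n\to0$ geometrically.

For the rest of this section $N=2$. We write $A,B$ for the sets, $a_n,b_n$ for the main terms, and
$$p_n:=\lambda_1r_n^1,\qquad q_n:=\lambda_2r_n^2,\qquad D_n:=\sum_{k=0}^n(b_k-a_k).$$
We shall assume that the powers $S^n$ converge. This says only that *the states converge when $A=B=\{0\}$*. The next lemma shows that $(p_n)$ and $(q_n)$ then behave like the auxiliary sequences of Dykstra's algorithm.

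**LEMMA 4.2.** *Suppose the method is of Dykstra type and $(S^n)$ converges. Then $\lambda_1,\lambda_2>0$, and there is a constant $\kappa>0$ such that, for every trajectory with bounded $(y_n)$, the sequences $(p_n-\kappa D_n)$ and $(q_n+\kappa D_n)$ are bounded.*

*Proof.* The matrices $T_n$ converge geometrically to some $Q$, and (3) becomes
$$r_n=-Q\sum_{k=0}^ny_k+US^ns_0-\sum_{k=0}^n(T_{n-k}-Q)y_k. \tag{14}$$
The last two terms are bounded when $(y_n)$ is.

Consider the run used for (12), and let $i\ne j$. Since $r_n^i\equiv0$ and $y_n\to\mathbf 1c\ne0$, the $i$th row of $Q$ has sum zero. Both choices of $j$ are allowed, so $Q\mathbf 1=0$. It follows that $r_n=o(n)$ in these runs, and hence $\bar r^j(\zeta)=o(1/(1-\zeta))$. If $\lambda_j=0$, then $W_{ij}(\zeta)=O(1-\zeta)$, which contradicts (12). Thus $\lambda_1,\lambda_2>0$.

Since $Q\mathbf 1=0$, formula (14) gives $r_n=(Qe_1)D_n+O(1)$ whenever $(y_n)$ is bounded. Apply this to the scalar trajectory with $s_0=0$, $a_n\equiv1$, and $b_n\equiv-1$. Its differences $r_n-r_{n-1}$ are bounded, so $\lambda r_n$ is bounded by (13). Hence $\lambda Qe_1=0$, and the boundedness assertion holds with
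$$\kappa:=\lambda_1Q_{11}=-\lambda_2Q_{21}.$$

Suppose $\kappa\le0$. In the trajectory just used, $D_n=-2(n+1)$, so $(p_n)$ is bounded below and $(q_n)$ is bounded above. By the proof of Lemma 4.1, there is also a trajectory with $y_n\equiv0$ and $(p_n,q_n)\equiv(1,-1)$. Adding a large multiple of it, we obtain a trajectory with
$$a_n\equiv1,\qquad b_n\equiv-1,\qquad p_n>0>q_n .$$
This is a run for $A=B=[-1,1]$ whose main sequences have different limits, a contradiction. ∎

**LEMMA 4.3.** *Suppose the method is of Dykstra type and $(S^n)$ converges. Let $A,B$ be arbitrary. Consider a run in which $(a_n)$ is bounded, $a_{n+1}-a_n\to0$, and $(b_n-a_n)$ converges in norm. Then $b_n-a_n\to v$, the distance $d(A,B)$ is attained, and*
$$\frac1n\sum_{k<n}\|a_k-P_Ex\|^2\to0 .$$
*If also $\|b_n-a_n-v\|=o(n^{-1/2})$, then $a_n\to P_Ex$.*

*Proof.* Let $d:=\lim(b_n-a_n)$. The sequences $\tilde p_n:=p_n-\kappa D_n$ and $\tilde q_n:=q_n+\kappa D_n$ are bounded. For $e\in A$ and $f\in B$, Kolmogorov's criterion gives $\langle p_n,e-a_n\rangle+\langle q_n,f-b_n\rangle\le0$, that is,
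$$\kappa\langle D_n,(b_n-a_n)-(f-e)\rangle+\langle\tilde p_n,e-a_n\rangle+\langle\tilde q_n,f-b_n\rangle\le0. \tag{15}$$
Divide by $n$ and use $D_n/n\to d$. We obtain
$$\langle d,(f-e)-d\rangle\ge0\qquad(e\in A,\ f\in B). \tag{16}$$
Since $d\in\overline{B-A}$, this means $d=v$. Every weak cluster point of $(a_n)$ therefore lies in $A\cap(B-v)=E$, and $E\neq\varnothing$.

Take differences in (14). Since $y_n-y_{n-1}\to0$, we get $r_n-r_{n-1}\to(Qe_1)v$. By (13), there is a real number $\gamma$ with
$$\tilde p_n+\tilde q_n=p_n+q_n=x-a_n+\gamma v+o(1). \tag{17}$$

Now choose $e:=P_Ex$ and $f:=e+v$. Put $u_n:=b_n-a_n-v$ and $R_n:=\sum_{k\le n}u_k$. By (16), both $\langle v,e-a_n\rangle$ and $\langle v,b_n-f\rangle$ are nonnegative. Their sum is $\langle v,u_n\rangle$, which tends to zero. Hence $\langle v,e-a_n\rangle\to0$ and, as in [1, Lemma 3.6],
$$\langle D_n,u_n\rangle=(n+1)\langle v,u_n\rangle+\langle R_n,u_n\rangle\ge\langle R_n,u_n\rangle .$$
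Because $f-b_n=e-a_n-u_n$, formulae (15) and (17) yield
$$\kappa\langle R_n,u_n\rangle+\langle x-a_n,e-a_n\rangle\le o(1).$$
Here $\langle x-a_n,e-a_n\rangle=\|a_n-e\|^2-\langle x-e,a_n-e\rangle$. The weak cluster points of $(a_n)$ lie in $E$, so $\limsup_n\langle x-e,a_n-e\rangle\le0$. Therefore
$$\|a_n-e\|^2\le-\kappa\langle R_n,u_n\rangle+o(1). \tag{18}$$
Finally,
$$\sum_{k\le n}\langle R_k,u_k\rangle=\tfrac12\|R_n\|^2+\tfrac12\sum_{k\le n}\|u_k\|^2\ge0,$$
so averaging (18) proves the convergence in mean. If $\|u_n\|=o(n^{-1/2})$, then $\|R_n\|=o(n^{1/2})$, and (18) gives $a_n\to e$ directly. ∎

Together with Theorem 3.4, this gives our main result.

**THEOREM 4.4.** *Suppose a method* (1) *for two sets is norm convergent. That is, for all intersecting closed convex sets in $\ell_2$ and every initial state, its two main sequences converge in norm to a common limit. Then the anchor $x=\alpha s_n$ is constant along every run.*

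*Suppose in addition that the states converge when both sets are $\{0\}$. Then, for all closed convex sets $A,B$ and every initial state:*

(i) *If $A\cap B\ne\varnothing$, then $a_n,b_n\to P_{A\cap B}\,x$.*

(ii) *If $A\cap B=\varnothing$ and both main sequences converge in norm, then $d(A,B)$ is attained and*
$$a_n\to P_Ex,\qquad b_n\to P_Fx .$$

*Proof.* By Theorem 3.4, $h=0$, so the anchor is constant by (4). In both (i) and (ii) the main sequences converge in norm, and Lemma 4.3 applies. It identifies their limits as $P_Ex$ and $P_Ex+v=P_Fx$. In case (i), $v=0$ and $E=A\cap B$. ∎

*Remarks 4.5.*

- By [1, Theorem 3.8], these are exactly the limits of Dykstra's algorithm started at $x$. No constraint qualification is involved.
- The hypotheses concern only intersecting sets, yet they determine the possible limits for disjoint sets. We do not assert that the method converges for disjoint sets.
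- Some restriction on the class of algorithms is necessary. One may replace $x$ by $P_Bx$ in a preliminary step and then run Dykstra's algorithm. This nonstationary procedure converges in norm to $P_{A\cap B}P_Bx$, which need not be $P_{A\cap B}x$.

## 5. FURTHER REMARKS ON THE TWO TYPES

The vector $h$ is easily found: run the method with all sets equal to $X$ to obtain the anchor, and then read off (4).

**EXAMPLE 5.1.** Fix real numbers $\theta_1,\theta_2$, and update the state $(b,p,q)$ by
$$a=P_A(b+\theta_1p),\quad p^+=b+\theta_1p-a,\qquad b^+=P_B(a+\theta_2q),\quad q^+=a+\theta_2q-b^+ .$$
This is von Neumann's algorithm for $\theta_1=\theta_2=0$ and Dykstra's for $\theta_1=\theta_2=1$. The anchor is $b+\theta_1p+\theta_2q$, and
$$h=(1-\theta_1,\,1-\theta_2).$$
Hence Dykstra's algorithm is the only norm convergent member of the family. For it, $S^2=S$, $\lambda=(1,1)$, and $\kappa=1$.

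The Douglas–Rachford algorithm is $a=P_As$, $b=P_B(2a-s)$, $s^+=s+b-a$. Its anchor is $s$, and $h=(1,1)$. Thus Theorem 3.4 contains the failures of norm convergence found in [11] and [17, 8]. The examples in [11, 8] are sharper in one respect: their subspace is a hyperplane.

**EXAMPLE 5.2.** We revisit [1, Example 5.3] for an arbitrary method of Dykstra type. In $\mathbb R^2$, let $A$ be the line $u_2=R$ and $B$ the unit disc with centre $(\beta,0)$. Any further sets are the whole plane. Assume that the first coordinate $x_1$ of the anchor differs from $\beta$.

(i) *If $R=1$, then the states are unbounded.* The main sequences converge to $(\beta,1)$. The residuals for $A$ are vertical, and those for $B$ are nonnegative multiples of $b_n-(\beta,0)$. If the states were bounded, the residuals would be bounded, and their first coordinates would tend to zero. Then (11) would give $\beta=x_1$.

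(ii) *Let $R>1$ and $N=2$, and suppose $(S^n)$ converges. If the main sequences converge at all, then*
$$n\,\big((b_n)_1-\beta\big)\to\frac{x_1-\beta}{\kappa\,(R-1)} .$$
Indeed, $a_n\to(\beta,R)$ by Lemma 4.3. Both $p_n$ and $v$ are vertical, so $(q_n)_1\to x_1-\beta$ by (17). Lemma 4.2 gives $\|q_n\|/n\to\kappa(R-1)$. It remains to note that $q_n=\|q_n\|\,(b_n-(\beta,0))$.

For $R>1$, Bauschke and Borwein found geometric convergence for von Neumann's algorithm. For Dykstra's they found the rate $1/n$, with a constant depending on the starting point. By (ii), no method satisfying the hypotheses of Theorem 4.4 avoids either feature.

**COROLLARY 5.3.** *A method for $N\ge2$ sets whose states are bounded in every run for intersecting sets in the plane is not norm convergent. If it is convergent, then it admits the counterexample of Theorem 3.4.*

*Proof.* By Example 5.2(i), it cannot be of Dykstra type. ∎

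This applies to every method whose state map is nonexpansive in some norm and has a fixed point whenever the sets meet. The splittings of Ryu [18] and of Malitsky and Tam [13] are examples.

For minimization there is no counterpart of Dykstra's algorithm at all.

**COROLLARY 5.4.** *Fix $\gamma_1,\dots,\gamma_N>0$, and in* (1) *replace $P_{C_j}$ by the proximal map $(I+\gamma_j\partial f_j)^{-1}$. No choice of $S,G,U,L$ has the following property: for all proper lower semicontinuous convex functions $f_1,\dots,f_N$ on $\ell_2$ such that $\sum_j\partial f_j$ has a zero, and for every initial state, the main sequences converge in norm to a common limit that minimizes $\sum_jf_j$.*

*Proof.* Taking indicator functions shows that such a method would be norm convergent, so $h=0$. Now take $f_1=\frac12\|\cdot-c\|^2$ with $c\ne0$, the other functions zero, and $s_0=0$. Then $y_n\to\mathbf 1c$, so $r_n^1=\gamma_1(y_n^1-c)\to0$, while the other residuals vanish. Formula (11) holds for every trajectory and gives $y_n\to0$, a contradiction. ∎

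## 6. FINITELY MANY SETS

Let $N\ge2$ be arbitrary and suppose $C=\bigcap_jC_j\ne\varnothing$. Theorem 3.4 and Lemma 4.1 remain available, but Lemmas 4.2 and 4.3 are specific to two sets. We give two substitutes. Neither assumes that $(S^n)$ converges.

Call the sets *qualified* if some point of $C$ is interior to every $C_j$ that is neither polyhedral nor affine.

**LEMMA 6.1.** *Suppose the method is of Dykstra type and the sets are qualified. If the main sequences of a run converge in norm, then their limit is $P_Cx$.*

*Proof.* Let $c$ be the limit and $c^\circ$ the point in the definition. Choose $\delta>0$ such that the ball of radius $2\delta$ about $c^\circ$ lies in each $C_j$ that is neither polyhedral nor affine. Fix $u\in C$ and $0<\epsilon<\delta$. We claim that, for all $j$ and all large $n$,
$$\langle r_n^j,u-c\rangle\le\frac{\epsilon}{\delta}\,\langle r_n^j,c-c^\circ\rangle. \tag{19}$$

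If $C_j$ is affine, both sides vanish. If $C_j$ is polyhedral, then for large $n$ every constraint active at $y_n^j$ is active at $c$. So $r_n^j$ is normal to $C_j$ at $c$, the left side is nonpositive, and the right side is nonnegative. In the remaining case, Kolmogorov's criterion gives $\langle r_n^j,y_n^j-c^\circ\rangle\ge2\delta\|r_n^j\|$. Once $\|y_n^j-c\|\le\epsilon$, it follows that
$$\langle r_n^j,c-c^\circ\rangle\ge\delta\|r_n^j\|,\qquad\langle r_n^j,u-c\rangle\le\langle r_n^j,y_n^j-c\rangle\le\epsilon\|r_n^j\| .$$
This proves (19).

Taking Abel means in (11), we find
$$x-c=\lim_{\zeta\uparrow1}\sum_jW_{1j}(\zeta)\,\bar r^j(\zeta).$$
The coefficients are bounded, and positive by Lemma 4.1. Finitely many residuals do not affect the limit. Hence (19) holds with $x-c$ in place of $r_n^j$. Letting $\epsilon\downarrow0$ gives $\langle x-c,u-c\rangle\le0$. ∎

The next proof adapts the summability argument of Boyle and Dykstra [5].

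**LEMMA 6.2.** *Consider a run of a method of Dykstra type.*

(i) *If $\sum_n\|s_{n+1}-s_n\|^2<\infty$, then $\frac1n\sum_{k<n}\|y_k-\mathbf 1P_Cx\|^2\to0$.*

(ii) *If $\|s_{n+1}-s_n\|=o(n^{-1/2})$, then $y_n\to\mathbf 1P_Cx$.*

*Proof.* The residual $r_n$ is a Lipschitz function of $s_n$, so its increments satisfy the same hypothesis as those of $s_n$. In either case $\|r_n\|=o(n^{1/2})$. Put $u_n:=x-\lambda r_n$ and $\delta_n:=y_n-\mathbf 1u_n$. By (13), $(\|\delta_n\|)$ is square summable in case (i) and is $o(n^{-1/2})$ in case (ii). Thus $\|r_n\|\,\|\delta_n\|$ tends to zero in arithmetic mean in case (i), and tends to zero in case (ii).

Let $e:=P_Cx$. Since $\lambda\ge0$, Kolmogorov's criterion gives
$$\|u_n-e\|^2-\langle x-e,u_n-e\rangle=\sum_j\lambda_j\langle r_n^j,e-u_n\rangle\le\sum_j\lambda_j\langle r_n^j,\delta_n^j\rangle .$$
The sequence $(u_n)$ converges weakly to a point of $C$, so $\lim_n\langle x-e,u_n-e\rangle\le0$. Both assertions follow. ∎

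**THEOREM 6.3.** *Every norm convergent method for $N\ge2$ sets conserves its anchor $x$. Its limit is $P_Cx$ whenever the sets are qualified, and also whenever they intersect and the run satisfies $\sum_n\|s_{n+1}-s_n\|^2<\infty$.*

*Proof.* Combine Theorem 3.4 with Lemmas 6.1 and 6.2(i). ∎

Under the usual rate of asymptotic regularity, we obtain a complete characterization.

**THEOREM 6.4.** *Suppose a method for $N\ge2$ sets is convergent, and $\|s_{n+1}-s_n\|=o(n^{-1/2})$ in every run for intersecting sets. Then the following are equivalent:*

(i) *The method is norm convergent.*

(ii) *The anchor is conserved, that is, $h=0$.*

(iii) *The limit is $P_C(\alpha s_0)$ in every run for intersecting sets.*

(iv) *The limit is $P_C(\alpha s_0)$ in every run for polyhedral cones in a Euclidean space.*

*Proof.* Theorem 3.4 shows that (i) implies (ii). Lemma 6.2(ii) shows that (ii) implies (i) and (iii). Clearly (iii) implies (iv).

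Suppose (ii) fails. The runs for $B(\varepsilon^\nu)$ in Section 3 are runs for polyhedral cones in Euclidean spaces. Their initial anchor is $e_1$, and their limits satisfy $\|c_\nu\|\ge\frac12$. The cones $Z\cap B(\varepsilon^\nu)$ decrease to $\{0\}$, so the projections of $e_1$ onto them tend to $0$. By the splitting in Lemma 3.3, these projections are the nearest points in the finite-dimensional problems. Hence (iv) fails for large $\nu$. ∎

*Remark 6.5.* The rate assumed in Theorem 6.4 holds whenever the step lengths are bounded by a decreasing square summable sequence. This is so for iterations of averaged maps with a fixed point. It is also so for Dykstra's algorithm for two sets, by the arguments of [1, Lemma 3.1(iv) and Corollary 3.4].

The conservation law in Theorem 6.3 needs no side condition. In identifying the limit for sets that are not qualified, however, we used either square summability or, for two sets, the convergence of $(S^n)$. We have not been able to remove these conditions, and we know of no method that shows them to be necessary.

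*Conjecture.* For every norm convergent method for $N\ge2$ sets, all intersecting closed convex sets, and every initial state, the limit is $P_C(\alpha s_0)$.
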